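\documentclass[reprint,amsmath,amssymb,aps,pra,nofootinbib]{revtex4-2}
\usepackage{amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\st}[1]{\mathtt{#1}}
\renewcommand\thesection{\arabic{section}}

\begin{document}

\title{Faster Triangular Matrix Multiplication via Parity Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We lower the constant factor in the cost of multiplying an upper-triangular $n\times n$ matrix by a general one. Relative to Strassen's algorithm, Khoruzhii, Gel\ss{} and Pokutta reached $22/37$ (0.595) with a rank-$34$ scheme found by computer, and about $0.588$ has since been reported. For every $k\ge3$ we construct an integer scheme of rank $2^{k-4}(k^2+5k-2)$ that multiplies a triangular $k\times k$ matrix by a $k\times2^{k-2}$ matrix. The case $k=4$ has rank $34$. The case $k=5$, used in a recursion over two matrix shapes, gives the factor $0.579$ over every ring when $n$ is a large power of two. It gives $0.5733$ when $2$ is invertible and a general product of any size $m$ is charged $m^{\log_27}$. Neither bound uses a scheme for general matrices with exponent below Strassen's. Over $\Q$ we also improve the earlier factor $22/(4^\omega-12)$ for every exponent $\log_320<\omega\le\log_27$.
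\end{abstract}

\maketitle

\section{Introduction}

Products with a triangular factor occur in blocked factorizations, in linear solvers, and in the masked attention of transformers~\cite{ffpack,rybin}. Libraries provide them as the Level~3 BLAS routine TRMM. With the classical algorithm, the zeros of the triangular factor save half of the work. Fast algorithms such as Strassen's~\cite{strassen} add blocks together before multiplying them, which destroys most of the zeros. The saving that survives is measured by the factor $\gamma_{\st{ug}}$, the asymptotic cost of a triangular product divided by that of a general product.

Relative to Strassen's algorithm, splitting into $2\times2$ blocks gives the factor $2/3$~\cite{ffpack}. Rybin et al.~\cite{rybin} found a $4\times4$ scheme that gives $8/13$. Khoruzhii, Gel\ss{} and Pokutta~\cite{kgp} searched flip graphs for many structured formats. Their main result is the factor $22/37\approx0.595$, both for triangular products and for $AA\T$. For $AA\T$ over the reals, Yang and Jang~\cite{yj} have since obtained $18/35$. Their scheme needs both factors to come from the same matrix and does not apply to triangular products. For these, the best value known to us is Demin's, about $0.588$, which we quote from~\cite{yj}.

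The $4\times4$ schemes above come from automated search, which becomes much harder as the format grows. An older line of work builds schemes by hand. It merges two terms into one product and arranges for the resulting error terms to be shared~\cite{hk,laderman,pan}. A second idea is to treat recursive calls with a common input as one rectangular product. It goes back to Sch\"onhage~\cite{schonhage} and was developed in~\cite{sz,kmw}. Demin's bound also uses rectangular subproducts~\cite{yj}. We rely on both ideas.

Our main ingredient is an infinite family of schemes whose columns are indexed by binary words of even weight. It was obtained by analyzing the rank-$34$ scheme of~\cite{kgp}, whose parameters it reproduces. We place the next member of the family off the natural block grid, so that two of its calls have a pentagonal shape, and we recurse on triangles and pentagons together. This yields the factor $0.579$ with integer coefficients, for Strassen's algorithm on large powers of two. If $2$ is invertible, it yields $0.5733$ in the cost model of~\cite{kgp}, where a general product of every size $m$ costs $m^{\log_27}$. No general multiplication scheme faster than Strassen's enters either bound. We do not improve on $18/35$ for $AA\T$.

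Section~\ref{sec:forms} fixes notation, and Section~\ref{sec:tri} describes the problems and the cost model. Section~\ref{sec:pair} constructs the schemes, and Section~\ref{sec:rec} turns them into recursions. Section~\ref{sec:res} states the resulting bounds, and Section~\ref{sec:disc} discusses their limits. The Appendix solves the recursions and constructs two auxiliary schemes.

\section{Algorithms as Trilinear Forms}\label{sec:forms}

Let $A$ be a matrix of variables, possibly with prescribed zeros. Let $B$ have columns $b_\ell$, and let $c_\ell$ be vectors of dual variables for the columns of the output. The product $AB$ is encoded by
\begin{equation}
\Phi=\sum_\ell c_\ell\T A\,b_\ell .
\end{equation}
A \emph{scheme of rank $r$} over a commutative ring $R$ writes $\Phi$ as a sum of $r$ terms $\alpha\beta\kappa$, where $\alpha$, $\beta$ and $\kappa$ are $R$-linear forms in $A$, in $B$ and in the dual variables. We call $\alpha$ the \emph{left factor} of the term. A scheme computes $AB$ from the $r$ products $\alpha\beta$, and it stays correct when the entries are replaced by blocks of compatible sizes. Several terms with the same left factor can be evaluated as one wider product, by placing their right factors side by side.

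We write $\langle a,b,c:r\rangle$ for a scheme of rank $r$ that multiplies general $a\times b$ and $b\times c$ matrices. Its \emph{exponent} is $3\log r/\log(abc)$. We use three published schemes:
\begin{itemize}
\item $\langle3,3,2:15\rangle$ over $\Z$~\cite{hk};
\item $\langle3,3,4:29\rangle$ over $\Z$~\cite{smirnov,fawzi};
\item $\langle3,3,6:40\rangle$ over $\Q$~\cite{smirnov}.
\end{itemize}
Their exponents are about $2.811$, $2.819$ and $2.774$. The last one is used only in Corollary~\ref{cor}(c).

\section{Triangular Matrix Multiplication}\label{sec:tri}

Let $A$ be upper triangular of size $n$, with $4\mid n$. Its \emph{core} is the submatrix with rows $1,\dots,3n/4$ and columns $n/4+1,\dots,n$. The support of the core is a pentagon, namely a square with one corner cut off. We consider three problems. In each of them the right operand is a general matrix with $m$ columns, and the left operand is
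\begin{itemize}
\item for $G(n,m)$, a general $n\times n$ matrix;
\item for $U(n,m)$, an upper-triangular $n\times n$ matrix;
\item for $P(n,m)$, the core of such a triangular matrix.
\end{itemize}
The notation $X\preceq aY+bZ$ means that $X$ can be solved by $a$ calls to $Y$ and $b$ calls to $Z$, with $R$-linear operations before and after the calls.

As in~\cite{kgp}, we fix an exponent $2\le\omega\le3$, charge $m^\omega$ for a call to $G(m,m)$, and do not count linear operations. If a reduction of $U(n,n)$ to such calls costs $M_{\st{ug}}(n)$, its factor is
\begin{equation}
\gamma_{\st{ug}}=\limsup_{n\to\infty}M_{\st{ug}}(n)/n^\omega .
\end{equation}

This factor can be lowered for reasons unrelated to triangular structure. At $\omega=\log_27$, each inserted level of the scheme $\langle4,4,4:48\rangle$~\cite{novikov,dps} multiplies it by $48/49$, so it can be pushed to zero. To exclude this effect, we call a construction \emph{admissible at $\omega$} if every scheme for general matrices among its ingredients has exponent at least $\omega$. All our numerical bounds on $\gamma_{\st{ug}}$ come from admissible constructions.

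Our recursions produce calls with more columns than rows. We call $\langle d,d,2d:\rho\rangle$ a \emph{doubling scheme} and $\langle d,d,4d:\rho\rangle$ a \emph{quadrupling scheme}. The \emph{factor} of such a scheme is $\rho/d^\omega$. It is denoted by $\mu$ for doubling and by $\nu$ for quadrupling. The trivial schemes with $d=1$ have $\mu=2$ and $\nu=4$, and the tensor square of a doubling scheme has $\nu=\mu^2$. These schemes apply to all three shapes.

\begin{lemma}\label{lem:inter}
A scheme $\langle d,d,cd:\rho\rangle$ gives
\[
X(dn,cdm)\preceq\rho\,X(n,m)
\]
for $X=G$ and $X=U$, and also for $X=P$ if $4\mid n$.
\end{lemma}

\begin{proof}
Write row and column indices of $A$ as $i=d(i'-1)+p$ and $j=d(j'-1)+q$ with $1\le p,q\le d$. Let block $(p,q)$ consist of the entries with these residues, indexed by $(i',j')$. If $i\le j$, then $i'\le j'$. When $4\mid n$, the conditions $i\le3dn/4$ and $j>dn/4$ are equivalent to $i'\le3n/4$ and $j'>n/4$. So every block, and every linear combination of blocks, has the shape required in $X(n,m)$. Split the rows of $B$ by the same residues, split its columns into $cd$ groups, and apply the scheme.
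\end{proof}

\section{Pairing Columns}\label{sec:pair}

We start from the classical algorithm, but use different bases for different columns of $B$. Let $A$ be square of size $N$. For each $\ell$ choose two bases of $R^N$, each with one distinguished vector. Denote them by $(x,(y_i)_i)$ and $(\xi,(\eta_j)_j)$. Expand
\[
c_\ell=\kappa_0x+\sum_i\kappa_iy_i,\qquad b_\ell=\beta_0\xi+\sum_j\beta_j\eta_j .
\]
Then
\begin{equation}\label{eq:frame}
\begin{aligned}
c_\ell\T Ab_\ell={}&(x\T A\xi)\beta_0\kappa_0+\sum_j(x\T A\eta_j)\beta_j\kappa_0\\
&+\sum_i(y_i\T A\xi)\beta_0\kappa_i+\sum_{i,j}(y_i\T A\eta_j)\beta_j\kappa_i .
\end{aligned}
\end{equation}
In order, we call these terms the \emph{pivot}, the \emph{$\beta$-terms}, the \emph{$\kappa$-terms} and the \emph{cells} of column $\ell$. To the cell $(i,j)$ we attach the $\beta$-term containing $\beta_j$ and the $\kappa$-term containing $\kappa_i$.

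Two cells from different columns \emph{match} if there are linear forms $e,\alpha,\delta$ in $A$ such that, up to units of $R$,
\begin{enumerate}
\item both cells have left factor $e$;
\item their $\beta$-terms have left factors $\alpha$ and $\alpha+e$;
\item their $\kappa$-terms have left factors $\delta$ and $\delta+e$.
\end{enumerate}

\begin{lemma}\label{lem:pair}
Given any collection of disjoint pairs of matching cells, each pair can be replaced by a single term. No other terms are added, and the remaining terms keep their left factors.
\end{lemma}

\begin{proof}
After moving units between factors, a pair has the form $e\beta\kappa+e\beta'\kappa'$. It satisfies
\begin{equation}\label{eq:pair}
\begin{aligned}
e\beta\kappa+e\beta'\kappa'={}&(e+\alpha+\delta)(\beta+\beta')(\kappa-\kappa')\\
&-\alpha\beta(\kappa-\kappa')-(\alpha+e)\beta'(\kappa-\kappa')\\
&-\delta(\beta+\beta')\kappa+(\delta+e)(\beta+\beta')\kappa' .
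\end{aligned}
\end{equation}
Indeed, on the right the coefficients of $\beta\kappa$, $\beta\kappa'$, $\beta'\kappa$ and $\beta'\kappa'$ are $e$, $0$, $0$ and $e$.

The first line is the new term. Up to units, each term of the second line has the same first two factors as an attached $\beta$-term. It is therefore absorbed by changing the third factor of that $\beta$-term. In the same way, each term of the third line is absorbed by changing the second factor of an attached $\kappa$-term. The two factors needed for an absorption are never changed, so all pairs can be treated at once.
\end{proof}

Identity~\eqref{eq:pair} is a rearrangement of five of Strassen's products, and letting many pairs share their corrections is the principle of Hopcroft and Kerr~\cite{hk}. The difficulty is to choose bases that respect the zeros of a triangular matrix and leave no cell unmatched.

Deleting the first column and the last row of an upper-triangular matrix of size $N+1$ leaves a \emph{Hessenberg} matrix $K$ of size $N$. This means that $K_{ij}=0$ for $i>j+1$.

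\begin{theorem}[Parity schemes]\label{thm:parity}
Let $N\ge2$. There is a scheme over $\Z$ of rank
\[
2^{N-1}(2N-1)+2^{N-2}\binom N2
\]
for the product of a Hessenberg matrix $K$ of size $N$ and a general $N\times2^{N-1}$ matrix. Its terms can be grouped by common left factors as follows.
\begin{itemize}
\item For $N=3$ there are $18$ single terms and four groups of two. These four groups have left factors $K_{11},K_{33},K_{21},K_{32}$.
\item For $N=4$ there are $48$ single terms, eight groups of two and four groups of four. The groups of four have left factors $K_{11},K_{44},K_{21},K_{43}$.
\end{itemize}
\end{theorem}

\begin{proof}
Index the columns of $B$ by the words $w\in\{0,1\}^N$ of even weight. Let $u_1,\dots,u_N$ be the standard basis, and put
\begin{align*}
y_1&=u_2-u_1,& y_s&=u_{s+1}\quad(2\le s\le N-1),\\
\eta_N&=u_{N-1}-u_N,& \eta_t&=u_{t-1}\quad(2\le t\le N-1).
\end{align*}
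For column $w$, complete these families to bases of $\Z^N$ by
\[
x^w=u_1+\sum_{s=1}^{N-1}w_sy_s,\qquad \xi^w=u_N+\sum_{t=2}^{N}w_t\eta_t .
\]

The cell $(s,t)$ has left factor $e_{st}=y_s\T K\eta_t$, which does not depend on $w$. If $s\ge t$, then $2\le t\le s\le N-1$, and so $e_{st}=K_{s+1,t-1}=0$. Only the $\binom N2$ cells with $1\le s<t\le N$ remain. The $\beta$-terms and the $\kappa$-terms have left factors
\begin{equation}\label{eq:ad}
\begin{aligned}
\alpha_t(w)&=u_1\T K\eta_t+\sum_{s<t}w_se_{st},\\
\delta_s(w)&=y_s\T Ku_N+\sum_{t>s}w_te_{st}.
\end{aligned}
\end{equation}

Fix $s<t$, and let $w'$ be the word $w$ with bits $s$ and $t$ flipped. It again has even weight. The form $\alpha_t$ involves bit $s$ but not bit $t$, and $\delta_s$ involves bit $t$ but not bit $s$. Hence
\[
\alpha_t(w')=\alpha_t(w)+\sigma e_{st},\qquad \delta_s(w')=\delta_s(w)+\tau e_{st}
\]
with signs $\sigma,\tau$. The cells $(s,t)$ of $w$ and $w'$ therefore match, with $\alpha=\sigma\alpha_t(w)$ and $\delta=\tau\delta_s(w)$. Every cell lies in exactly one such pair. Lemma~\ref{lem:pair} leaves $2^{N-2}\binom N2$ merged terms, together with $2N-1$ further terms for each column.

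Any $N-1$ bits of an even word can be chosen freely. By~\eqref{eq:ad}, the $\beta$-terms with index $t$ thus form $2^{t-1}$ groups of size $2^{N-t}$. The $\kappa$-terms with index $s$ form $2^{N-s}$ groups of size $2^{s-1}$. Counting pivots and merged terms as single terms gives $4+6+4+4=18$ single terms for $N=3$ and $8+24+8+8=48$ for $N=4$. Finally, for $N\ge3$ the left factors of the largest groups are
\begin{align*}
\alpha_2(w)&=(1-w_1)K_{11}+w_1K_{21},\\
\delta_{N-1}(w)&=(1-w_N)K_{NN}+w_NK_{N,N-1}.\qedhere
\end{align*}
\end{proof}

For a triangular matrix of size $k=N+1$, the two deleted entries cost two more products per column. The total rank for $2^{k-2}$ columns is
\begin{equation}
2^{k-4}(k^2+5k-2),
\end{equation}
which equals $11$, $34$, $96$ and $256$ for $k=3,4,5,6$. For $k=4$, twelve of the $34$ left factors are diagonal entries. These are the parameters of the scheme in~\cite{kgp}.

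Lemma~\ref{lem:pair} also supplies the schemes that we need for wide calls. They are constructed in the Appendix.

\begin{lemma}\label{lem:wide}
There are schemes $\langle4,4,16:184\rangle$ over $\Z$ and $\langle3,3,6:42\rangle$ over $\Z[1/2]$.
\end{lemma}

Their exponents are about $2.821$ and $2.811$, both above $\log_27\approx2.807$. Rank $42$ is not a record. It was found by flip graph search in~\cite{km}, and Smirnov's scheme has rank $40$ but is not admissible at $\log_27$.

\section{Building Recursive Schemes}\label{sec:rec}

\begin{lemma}\label{lem:rec}
For every $s\ge1$, the following reductions hold over $\Z$:
\begin{align}
U(4s,4s)\preceq{}&P(4s,4s)+2U(s,4s),\label{eq:r1}\\
P(4s,4s)\preceq{}&18G(s,s)+2G(s,2s)\nonumber\\
&+2U(s,2s),\label{eq:r2}\\
P(16s,16s)\preceq{}&48G(3s,2s)+8G(3s,4s)\nonumber\\
&+2G(3s,8s)+2P(4s,8s)\nonumber\\
&+2U(s,16s).\label{eq:r3}
\end{align}
\end{lemma}

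\begin{proof}
In each case, split the triangular matrix $A$ into blocks $A_{ij}$ of size $s$.

If $A$ has size $4s$, the only nonzero blocks outside its core are the triangular blocks $A_{11}$ and $A_{44}$. This gives~\eqref{eq:r1}. The core is a $3\times3$ block Hessenberg matrix $K$, in which $K_{21}=A_{22}$ and $K_{32}=A_{33}$ are triangular. Theorem~\ref{thm:parity} with $N=3$ and four block columns of width $s$ gives~\eqref{eq:r2}.

Now let $A$ have size $16s$. Its core consists of block rows $1,\dots,12$ and block columns $5,\dots,16$. For $1\le i,j\le4$, let $K_{ij}$ be the submatrix of size $3s$ with block rows $3i-2,\dots,3i$ and block columns $3j+2,\dots,3j+4$. The core then has the pattern
\[
K=\begin{pmatrix}
*&*&*&*\\ \pi&*&*&*\\ \triangle&\pi&*&*\\ 0&\triangle&\pi&*
\end{pmatrix}.
\]
Each block $K_{j+1,j}$, marked $\pi$, has block rows $3j+1,\dots,3j+3$ and block columns $3j+2,\dots,3j+4$. It is therefore the core of the triangular submatrix of $A$ on the block indices $3j+1,\dots,3j+4$, which has size $4s$. The blocks marked $\triangle$ vanish except for the triangular blocks $A_{7,7}$ and $A_{10,10}$.

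Multiply by $A_{7,7}$ and $A_{10,10}$ separately, which takes two calls to $U(s,16s)$. What remains is block Hessenberg. Apply Theorem~\ref{thm:parity} with $N=4$ and eight block columns of width $2s$. The single terms are calls to $G(3s,2s)$, and the groups of two are calls to $G(3s,4s)$. The groups of $K_{11}$ and $K_{44}$ are calls to $G(3s,8s)$. The groups of $K_{21}$ and $K_{43}$ are calls to $P(4s,8s)$. This gives~\eqref{eq:r3}.
\end{proof}

The natural blocks for $N=4$ would have size $n/5$, and three of them would be half empty. Reduction~\eqref{eq:r3} uses blocks of size $3n/16$ instead. The three partial blocks are then seven-ninths full, and their shape is that of the problem being solved.

\section{Results}\label{sec:res}

\begin{table*}[t]
\caption{\textbf{Factors for triangular times general multiplication.} The last two columns are the bounds of Theorem~\ref{thm:main}, rounded up. In the last three rows $\nu=\mu^2$. Every row is admissible at its exponent. For $\omega=\log_27$, the value attributed to Demin in~\cite{yj} is about $0.588$.}
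\label{tab}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lllccc}
\toprule
$\omega$ & Coefficients & Wide calls & $22/(4^\omega-12)$~\cite{kgp} & $\Gamma_4$ & $\Gamma_{16}$\\
\midrule
$\log_27$ & $\Z$ & $\mu=2,\ \nu=184/49$ & 0.5946 & 0.5869 & \textbf{0.5790}\\
$\log_27$ & $\Z[1/2]$ & $\mu=42/3^\omega$ & 0.5946 & 0.5785 & \textbf{0.5733}\\
$\log_448$ & $\Z[1/2]$ & $\mu=42/3^\omega$ & 0.6111 & \textbf{0.6010} & 0.6093\\
$3\log_{54}40$ & $\Q$ & $\mu=40/3^\omega$ & 0.6321 & \textbf{0.6089} & 0.6297\\
\bottomrule
\end{tabular}
\end{table*}

The reductions of Lemma~\ref{lem:rec} form a linear system for the two shapes. Its solution, derived in the Appendix, is our main result.

\begin{theorem}\label{thm:main}
Let $2\le\omega\le3$, and charge $m^\omega$ for a general product of size $m$. Suppose that over $R$ there are a doubling scheme with factor $\mu\le2$ and a quadrupling scheme with factor $\nu\le4$. Put
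\begin{align}
\Gamma_4&=\frac{18+2\mu}{4^\omega-2\mu-2\nu},\\
\Gamma_{16}&=\frac{720+8\min(29,15\mu)+30\nu}{(4^\omega-2\mu)(4^\omega-2\nu)-2\nu^2}.
\end{align}
Then there is a reduction over $R$ with
\[
\gamma_{\st{ug}}\le\min(\Gamma_4,\Gamma_{16}).
\]
The only schemes for general matrices that it uses are the two given ones, $\langle3,3,2:15\rangle$ and $\langle3,3,4:29\rangle$. If $n$ and the sizes $d$ of the two given schemes are powers of two, then so are the sizes of all general products called.
\end{theorem}

With the trivial values $\mu=2$ and $\nu=4$, the bound $\Gamma_4$ is the factor $22/(4^\omega-12)$ of~\cite{kgp}. Table~\ref{tab} lists other choices.

\begin{corollary}\label{cor}
The following bounds are attained by admissible constructions.
\begin{enumerate}
\item[(a)] Over every ring and for all large $j$, an upper-triangular matrix and a general matrix of size $2^j$ can be multiplied with at most $0.579\cdot7^j$ multiplications, using Strassen's algorithm for the general products.
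\item[(b)] If $2$ is invertible and $\omega=\log_27$, then $\gamma_{\st{ug}}<0.5733$.
\item[(c)] Over $\Q$, we have $\gamma_{\st{ug}}<22/(4^\omega-12)$ for every $\omega$ with $\log_320<\omega\le\log_27$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Take $\omega=\log_27$, $\mu=2$ with $d=1$, and $\nu=184/49$ with $d=4$. Then
\[
\Gamma_{16}=\frac{1064.653\ldots}{1838.839\ldots}<0.57899 .
\]
Every general product has a size $m$ that is a power of two, so Strassen's algorithm computes it with exactly $m^\omega$ multiplications.

(b) Take $\mu=42/3^\omega=1.92220\ldots$ and $\nu=\mu^2=3.69488\ldots$. Then
\[
\Gamma_{16}=\frac{1061.51\ldots}{1851.62\ldots}<0.5733 .
\]

(c) The bound $\Gamma_4$ is strictly increasing in $\mu$ and $\nu$. So it suffices to find an admissible doubling scheme with $\mu<2$ and to take $\nu=\mu^2$. For $\omega\le3\log_{54}40\approx2.7743$, use the scheme of rank $40$. It has $\mu<2$ because $3^\omega>20$. For larger $\omega$, use the scheme of rank $42$. It has $\mu<2$ because $\omega>\log_321\approx2.7712$.
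\end{proof}

All our reductions are identities between trilinear forms, so the triangular matrix may also be read as the output. The same factors therefore hold for computing one triangle of a product of two general matrices. This is the other masked product in causal attention~\cite{rybin}.

Three more formats of~\cite{kgp} call the triangular product as a subroutine. We state the consequences over the reals, at $\omega=\log_27$. Splitting a product of two upper-triangular matrices into $2\times2$ blocks gives two recursive calls and two triangular-general products. Splitting $AA\T$ for triangular $A$ gives two recursive calls, one triangular-general product and one product $XX\T$, which has factor $18/35$~\cite{yj}. For upper times lower triangular, the $5\times5$ scheme of~\cite{kgp} has $2$ recursive, $17$ triangular-general and $28$ general products. Together with Corollary~\ref{cor}(b), these recurrences give
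\begin{align*}
\gamma_{\st{uu}}&\le2\gamma_{\st{ug}}/5<0.230,\\
\gamma_{\st{ut}}&\le(\gamma_{\st{ug}}+18/35)/5<0.218,\\
\gamma_{\st{ul}}&\le(28+17\gamma_{\st{ug}})/(5^\omega-2)<0.421 .
\end{align*}
The values in~\cite{kgp} are $0.243$, $0.234$ and $0.425$. Only part of the first two gains is due to our bound, since the same splittings with $22/37$ already give $0.238$ and $0.222$.

\section{Discussion}\label{sec:disc}

The room for further improvement is limited. By Sch\"onhage's theorem on partial matrix multiplication~\cite{schonhage}, a scheme of rank $r$ over a field, for a product with prescribed zeros and $f$ remaining monomials, bounds the exponent of general multiplication by $3\log r/\log f$. For triangular products $f>n^3/2$. Any factor below $7^{-1/3}\approx0.5228$ relative to Strassen's algorithm would thus itself give a smaller exponent than Strassen's. Corollary~\ref{cor}(b) covers about $30\%$ of the distance from $22/37$ to this threshold. We do not claim that it is optimal.

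Corollary~\ref{cor}(a) counts the multiplications of an actual algorithm. Part (b) calls general products whose sizes differ by powers of three, and so it depends on the charge $m^\omega$ for sizes that are not powers of two. This charge is close to what can be achieved. The $6\times6$ scheme of Moosbauer and Poole~\cite{mp} has rank $153$, while $6^{\log_27}\approx152.95$.

We have not optimized additions or studied numerical stability. The bounds are approached only after several levels of recursion, and we make no claim about running times at practical sizes.

The parity schemes need a number of columns that is exponential in $N$, which makes their larger members hard to use on square inputs. Lemma~\ref{lem:pair} turns the search for better schemes into a question about configurations of bases. A configuration that matches almost all cells of a larger Hessenberg matrix with fewer columns could lower the factor further. The parity schemes may also be useful starting points for flip graph searches beyond size five.

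\section{Appendix}

\subsection{Derivation of the asymptotic factors}

We prove Theorem~\ref{thm:main}. A \emph{plan} for $X\in\{U,P\}$ is a fixed finite composition of the reductions above. For all multiples $n$ of some integer $n_0$, it reduces $X(n,n)$ to general square products whose sizes are fixed fractions of $n$. Its cost is a constant times $n^\omega$. Let $u$ and $p$ be the infima of these constants for $U$ and for $P$. A single general product of size $n$ is a plan for either problem, so $u,p\le1$.

Below, costs are given in units of $s^\omega$. They hold up to an arbitrarily small error, for all $s$ divisible by a suitable integer. Lemma~\ref{lem:inter} gives the following costs, where the last entry uses the quadrupling scheme twice:
\[
\begin{array}{ll@{\qquad}ll}
G(s,2s):&\mu, & G(s,4s):&\nu,\\
U(s,2s):&\mu u, & U(s,4s):&\nu u,\\
P(4s,8s):&4^\omega\mu p, & U(s,16s):&\nu^2u.
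\end{array}
\]
The scheme of rank $15$ gives $G(3s,2m)\preceq15\,G(s,m)$. So $G(3s,2s)$, $G(3s,4s)$ and $G(3s,8s)$ cost at most $15$, $15\mu$ and $15\nu$. The second also costs at most $29$. The general calls in~\eqref{eq:r3} therefore cost at most
\[
C=720+8\min(29,15\mu)+30\nu .
\]

Put $Q=4^\omega\ge16$. Following~\eqref{eq:r1}, \eqref{eq:r2} or~\eqref{eq:r3} by these reductions produces new plans. Hence
\begin{align}
Qu&\le Qp+2\nu u,\label{eq:a1}\\
Qp&\le18+2\mu+2\mu u,\label{eq:a2}\\
Q^2p&\le C+2Q\mu p+2\nu^2u.\label{eq:a3}
\end{align}
Inequalities~\eqref{eq:a1} and~\eqref{eq:a2} give $(Q-2\mu-2\nu)u\le18+2\mu$. The coefficient of $u$ is at least $4$, so $u\le\Gamma_4$. Inequalities~\eqref{eq:a1} and~\eqref{eq:a3} give
\[
(Q-2\mu)(Q-2\nu)u\le(Q-2\mu)Qp\le C+2\nu^2u .
\]
Since $(Q-2\mu)(Q-2\nu)-2\nu^2\ge12\cdot8-32>0$, it follows that $u\le\Gamma_{16}$.

For each $\varepsilon>0$ there is a plan with constant at most $u+\varepsilon$. Padding $n$ with zeros to a multiple of its $n_0$ changes the cost by a factor $1+o(1)$. Letting $\varepsilon$ tend to zero slowly with $n$ gives $\gamma_{\st{ug}}\le u$.

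Finally, the steps used above divide sizes only by $4$, by $16$ and by the two numbers $d$. The size $3s$ occurs only in intermediate problems, which are reduced to size $s$ at once. If both numbers $d$ are powers of two, we can therefore restrict the whole argument to plans in which $n_0$ and all the size ratios are powers of two. Large powers of two then need no padding, and small ones are handled by one general product. This proves the last assertion. \hfill$\square$

\subsection{Schemes for wide calls}

We prove Lemma~\ref{lem:wide} by two more applications of Lemma~\ref{lem:pair}.

\emph{Rank $184$.} Let $u_1,\dots,u_4$ be the standard basis of $\Z^4$, and index the $16$ columns by the pairs $(p,q)\in\{1,\dots,4\}^2$. In column $(p,q)$ take
\begin{align*}
x&=u_p,& y_i&=u_i-u_p\quad(i\ne p),\\
\xi&=u_q,& \eta_j&=u_j-u_q\quad(j\ne q).
\end{align*}
Pair the cell $(i,j)$ of column $(p,q)$ with the cell $(p,q)$ of column $(i,j)$. Both have left factor $e=(u_i-u_p)\T A(u_j-u_q)$. Their $\beta$-terms have left factors
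\[
\alpha=u_p\T A(u_j-u_q),\qquad u_i\T A(u_q-u_j)=-(\alpha+e),
\]
and their $\kappa$-terms have left factors
\[
\delta=(u_i-u_p)\T Au_q,\qquad (u_p-u_i)\T Au_j=-(\delta+e).
\]
So the $16\cdot9$ cells form $72$ matching pairs, and the rank is $256-72=184$.

\emph{Rank $42$.} Work over $\Z[1/2]$, and index the six columns by the two-element subsets $S$ of $\{1,2,3,4\}$. Define
\[
\begin{array}{ll}
x_{12}=(0,0,1),& x_{14}=(0,1,-1),\\
x_{13}=(0,1,0),& x_{24}=(1,0,-1),\\
x_{23}=(1,0,0),& x_{34}=(1,-1,0),\\[3pt]
y_1=(0,1,1),& y_2=(1,0,1),\\
y_3=(1,1,0),& y_4=(1,1,-2).
\end{array}
\]
For $\{i,j\}=12,13,23,14,24,34$, the determinant of $(x_{ij},y_i,y_j)$ has absolute value $1,1,1,2,2,4$. Each of these triples is therefore a basis.

For each fixed $i$, the three vectors $x_{ij}$ have the form $v$, $v'$, $v-v'$, with $y_i=v+v'$. Since
\[
v+v'=2v-(v-v')=2v'+(v-v'),
\]
the vector $y_i$ is a combination of any two of these three with unit coefficients.

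In the column $S=\{i,j\}$ with complement $\{k,l\}$, use $(x_{ij},y_i,y_j)$ as the first basis in~\eqref{eq:frame} and $(x_{kl},y_k,y_l)$ as the second. For $i\ne k$, a cell with left factor $e=y_i\T Ay_k$ occurs in exactly two columns, $\{i,j\}$ and $\{i,l\}$. Their $\beta$-terms have left factors $x_{ij}\T Ay_k$ and $x_{il}\T Ay_k$. Write $y_i=\lambda'x_{il}-\lambda x_{ij}$ with units $\lambda,\lambda'$. Then $\alpha=\lambda x_{ij}\T Ay_k$ satisfies $\alpha+e=\lambda'x_{il}\T Ay_k$, as required. Their $\kappa$-terms have left factors $y_i\T Ax_{kl}$ and $y_i\T Ax_{kj}$, and the same argument applies with $y_k$ in place of $y_i$. So the $24$ cells form $12$ matching pairs, and the rank is $54-12=42$. \hfill$\square$

\end{document}
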